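# The Price of Choosing Both Margins of a Hypergeometric Distribution from the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the Hush–Scovel concentration bound extends when the sample size and the number of defectives are both chosen sequentially. If a lower bound $\alpha$ on the rate is fixed in advance, examples show that the bound must be multiplied by $2$, or by $\sqrt2$ at the smallest rate. We prove that these factors suffice as $\alpha\to0$, uniformly in the population size, the deviation and the sampling rule. If the margins are chosen with hindsight, the factor at the smallest rate is asymptotic to $2\sqrt{\pi x}$ as the exponent $x$ grows.

---

Let $K(n_1,n,m)$ be the number of defectives in a sample of size $n_1$, drawn without replacement from $n$ items that include $m$ defectives. Hush and Scovel (Hush & Scovel, 2005) give, for $\gamma\ge2$, the bound

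$$\mathcal P\big(\pm(K-E(K))>\gamma\big)<e^{-2\alpha_{n_1,n,m}(\gamma^2-1)},\tag{1}$$

where

$$\alpha_{n_1,n,m}=\max\Big(\frac1{n_1+1}+\frac1{n-n_1+1},\ \frac1{m+1}+\frac1{n-m+1}\Big)\ge\frac4{n+2}.$$

Unlike the bound of Serfling (Serfling, 1974), it is symmetric in the margins $n_1$ and $m$. This suggests viewing $K$ as the overlap of two independent samples. Such overlaps occur in sampled database joins (Haas & Hellerstein, 1999) and in the comparison of ranked lists (Plaisier, Taschereau, Wong, & Graeber, 2010), and there both sample sizes are chosen from the data. One might hope to improve (1) so that it permits such choices, since optional stopping in a single margin can be free (Greene & Wellner, 2016). We show that this is impossible for two margins and find the asymptotically exact loss.

Take two independent, uniformly random lists of the same $n$ items. Let $K(i,j)$ count the items that are among the first $i$ of list 1 and the first $j$ of list 2. It has the law of $K(i,n,j)$. Put

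$$X(i,j)=K(i,j)-ij/n.$$

A *rule* starts at $(0,0)$. At each step, using everything seen so far, it either stops or reveals the next item of one list. We write $(n_1,m)$ for the pair at which it stops. Call $(i,j)$ *$\alpha$-admissible* if

$$\max\Big(\frac1i+\frac1{n-i},\ \frac1j+\frac1{n-j}\Big)\ge\alpha,$$

with $1/0=\infty$. Every pair with $\alpha_{i,n,j}\ge\alpha$ is $\alpha$-admissible, and all pairs are $(4/n)$-admissible. Our two theorems are as follows.

**Theorem 0.1.**

*(i) Let $C<2$. There are arbitrarily small $\alpha$, each with an $n\ge4/\alpha$, a $\gamma\ge2$ and a rule that always stops with $\alpha_{n_1,n,m}\ge\alpha$, such that*
$$\mathcal P(X(n_1,m)>\gamma)>Ce^{-2\alpha(\gamma^2-1)}.$$

*(ii) Let $C<\sqrt2$. For every large $n$ there are a $\gamma\ge2$ and a rule such that*
$$\mathcal P(X(n_1,m)>\gamma)>Ce^{-8(\gamma^2-1)/(n+2)}.$$

*(iii) For every $\epsilon>0$ there is an $\alpha_0>0$ such that, whenever $4/n\le\alpha\le\alpha_0$, for every $\gamma>0$, every rule and either sign,*
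$$\mathcal P\big(\pm X(n_1,m)>\gamma\text{ and }(n_1,m)\text{ is }\alpha\text{-admissible}\big)\le(2+\epsilon)e^{-2\alpha\gamma^2}.$$
*When $\alpha=4/n$, the factor $2+\epsilon$ can be replaced by $\sqrt2+\epsilon$.*

**Theorem 0.2.** *For every $\epsilon>0$ there is an $x_0$ such that, for all $n$ and $\gamma>0$ with $x=8\gamma^2/n\ge x_0$ and either sign,*
$$\mathcal P\Big(\max_{i,j}\pm X(i,j)>\gamma\Big)\le(2+\epsilon)\sqrt{\pi x}\,e^{-x}.$$
*For each fixed $x\ge x_0$ and all large $n$, this probability is at least $(2-\epsilon)\sqrt{\pi x}\,e^{-x}$.*

We first compare these theorems with earlier results. The maximal inequalities of (Serfling, 1974; Bardenet & Maillard, 2015) and the confidence sequences of (Waudby-Smith & Ramdas, 2020) keep $m$ fixed. In that case $\max_iX(i,m)$ is a multiple of the one-sided two-sample Kolmogorov–Smirnov statistic. Following (Wei & Dudley, 2012), Theorem 3 of (Greene & Wellner, 2016) gives

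$$\mathcal P\big(\max_iX(i,n/2)\ge\gamma\big)\le e^{-8\gamma^2/(n+1)}.$$

In the limit $n\to\infty$ with $m$ fixed, the corresponding bound is $e^{-2\gamma^2/m}$ (Massart, 1990; Reeve, 2024). In both cases the factor is $1$.

For two margins, a union bound applied to (1) loses a factor of order $n^2$. Theorem 0.1 replaces this by an absolute constant for every $\alpha\ge4/n$. Indeed $|X|\le1/\alpha$ at admissible pairs, so for $\alpha>\alpha_0$ only exponents below $2/\alpha_0$ matter. Theorem 0.2 shows that no constant suffices with hindsight. Its maximum is the one-sided independence statistic of (Blum, Kiefer, & Rosenblatt, 1961).

Gaussian extreme value theory (Piterbarg, 1996) applies when the set of pairs is prescribed and $n\to\infty$ with $x$ fixed. We take the constants in the lower bounds of (ii) and Theorem 0.2 from that theory. We know of no earlier upper bounds with these constants that hold over all rules, or for deviations growing with $n$. Our $\alpha_0$ and $x_0$ are not explicit, and we do not prove (iii) with $\epsilon=0$.

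We begin with the examples. Below, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail.

*Proof of the lower bounds.* For (i), fix $x>0$ and an integer $m_0$, and put

$$\gamma=\sqrt{xm_0/2},\qquad \alpha=\frac1{m_0+1}+\frac1{n-m_0+1}.$$

Reveal $m_0$ items of list 2, then $n-m_0$ items of list 1, then the rest of list 2. Stop as soon as $X>\gamma$. Since $X=0$ during the first stage, the rule stops with $m=m_0$ or $n_1=n-m_0$. Hence $\alpha_{n_1,n,m}\ge\alpha$.

Let $F$ be the empirical distribution function of the positions in list 1, divided by $n$, of the first $m_0$ items of list 2. Define $G$ likewise from the positions in list 2 of the last $m_0$ items of list 1. Then

$$X(i,m_0)=m_0\big(F(i/n)-i/n\big),\qquad X(n-m_0,j)=m_0\big(j/n-G(j/n)\big).$$

As $n\to\infty$, these $2m_0$ scaled positions converge jointly to independent uniform variables. Now let $m_0\to\infty$. By Smirnov's theorem (Smirnov, 1944), each of the two independent processes exceeds $\gamma$ with probability tending to $e^{-x}$. So the rule succeeds with limiting probability $(2-e^{-x})e^{-x}$, while $2\alpha(\gamma^2-1)\to x$. Taking $x$ large proves (i).

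For the other two bounds we use the following case of Theorems D.3 and 8.2 in (Piterbarg, 1996). Let $Z$ be a continuous centered Gaussian field on $[-1,1]^d$ with $E(Z(z)-Z(z'))^2=O(|z-z'|)$. Suppose its standard deviation is maximal only at $0$ and equals $1-(a_1+o(1))|z|^2$ near $0$. Suppose its correlation is $1-(a_2+o(1))\sum_k|z_k-z_k'|$ as $z,z'\to0$. Then, as $u\to\infty$,

$$\mathcal P(\max Z>u)\sim\big(a_2u\sqrt{\pi/a_1}\big)^d\,\bar\Phi(u).\tag{2}$$

By the combinatorial central limit theorem (Hoeffding, 1951), the finite-dimensional laws of $4X(\lfloor ns\rfloor,\lfloor nt\rfloor)/\sqrt n$ converge to those of the Gaussian field with covariance $16(s\wedge s'-ss')(t\wedge t'-tt')$. Fix $x=8\gamma^2/n$, so that the level $\gamma$ becomes $u=\sqrt{2x}$. Approximation by finite sets shows that the Gaussian crossing probability bounds the lower limit of ours from below.

In the coordinates $z=(2s-1,2t-1)$ we have $d=2$, $a_1=1/2$ and $a_2=1$. Then (2) is asymptotic to $2\sqrt{\pi x}\,e^{-x}$, which gives the lower bound of Theorem 0.2.

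On the diagonal $s=t$ we have $d=1$, $a_1=1$ and $a_2=2$, and (2) is asymptotic to $\sqrt2e^{-x}$. The rule that alternates between the lists until $X>\gamma$ therefore proves (ii). ♦

For the upper bounds we need some notation. Put $s=i/n$, $t=j/n$ and

$$\sigma^2=nst(1-s)(1-t),\quad g=\frac1{(1-s)(1-t)},\quad W=gX,\quad\tau=nstg,\quad T=\frac12\ln\frac\tau n .$$

Thus $X/\sigma=W/\sqrt\tau$. Define $t_0\le1/2$ by $nt_0(1-t_0)=1/\alpha$. A pair is admissible exactly when $s$ or $t$ lies outside $(t_0,1-t_0)$. Exchanging the lists transposes $X$, and reversing list 1 replaces $X(i,j)$ by $-X(n-i,j)$.

The next item of list 1 raises $K$ by $\zeta\in\{0,1\}$. Given the past, and even given all of list 2,

$$q:=\mathcal P(\zeta=1)=\frac{j-K}{n-i}=t-\frac{(1-t)W}n,\qquad\Delta W=g'(\zeta-q),\tag{3}$$

where $g'$ is the value of $g$ after the step. The same holds with the lists exchanged. So the *state* $(i,j,K)$ is a controlled Markov chain, and by backward induction we need only consider rules that are functions of the state.

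Moreover, while $i,j<n$, $W$ is a martingale along every rule and in each index separately. In one index this is Serfling's martingale. Applying Doob's inequality in each index, as in (Cairoli, 1970), gives

$$E\max\varphi(W)^2\le16\,E\varphi(W(i_1,j_1))^2\tag{4}$$

for convex $\varphi\ge0$, with the maximum over a rectangle whose largest corner is $(i_1,j_1)$. This remains true given the value of $K$ at the smallest corner. It also holds for any other field that is a martingale in each index for the same filtrations.

Next let $p_n(i,j,k)=\mathcal P(K(i,j)=k)$. Let $I=\sum O\ln(O/\bar O)$, summed over the four cells of the $2\times2$ table with counts $O$ and means $\bar O$. Each mean is at least $\sigma^2$, and $\sum1/\bar O=1/\sigma^2$. So if $\sigma\to\infty$ and $X=o(\sigma^2)$, the formulas of Stirling and Taylor give

$$p_n=\frac{1+o(1)}{\sigma\sqrt{2\pi}}e^{-I},\qquad I=(1+o(1))\frac{X^2}{2\sigma^2}.\tag{5}$$

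With $f(p)=1/(p(1-p))$, Taylor's formula also gives the exact expression

$$I=\frac{X^2}{2nt(1-t)}\int_0^1\Big[(1-t)f\Big(s+\frac{yX}{nt}\Big)+tf\Big(s-\frac{yX}{n(1-t)}\Big)\Big]2(1-y)\,dy.$$

This pairs the cells as Hush and Scovel do. The density $2(1-y)$ has mean $1/3$ and variance $1/18$. Convexity of $f$, and the inequality $f(p)\ge4+16(p-\frac12)^2$, give respectively

$$I\ge\frac{X^2f(\tilde s)}{2nt(1-t)},\qquad\text{where }\tilde s=s+\frac{(1-2t)X}{3nt(1-t)},\tag{6}$$

$$I\ge\frac{2X^2}{nt(1-t)}+\frac{4X^4}{9j^3}.\tag{7}$$

These are two-column forms of known refinements of Pinsker's inequality; for (6) compare (Massart, 1990).

Call two pairs *$\rho$-close* if, after possibly transposing one of them, their values of $i$, $j$, $n-i$ and $n-j$ agree within a factor $\rho$. Let $U$ denote the stationary Gaussian process with covariance $e^{-|T-T'|}$.

**Lemma 0.3.** *Every rule can be coupled with a copy of $U$ so that the following holds. Fix $\rho>1$, and take any sequence of populations, rules and real reference pairs whose value $\sigma_0$ of $\sigma$ tends to infinity. Then the maximum of $|X/\sigma-U(T)|$, over the visited pairs that are $\rho$-close to the reference, tends to $0$ in probability.*

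*Proof.* Stop the rule before $i$ or $j$ reaches $n$. By the Skorokhod embedding (Hall & Heyde, 1980, Theorem A.1), the value of $W$ after $k$ steps is $B(S_k)$ for a Brownian motion $B$. Each increment of $S_k$ has conditional mean equal to the conditional variance $V$ of $\Delta W$. Its conditional second moment is at most a constant times the conditional fourth moment of $\Delta W$. Put $U(T)=B(\tau)/\sqrt\tau$.

Both $\tau$ and $g$ are nondecreasing along a rule. So it suffices to follow the rule while $\tau\le\rho^4\tau_0$ and $g\le\rho^2g_0$, where the subscript refers to the reference pair. From the definitions,

$$g_0^2/\tau_0=\sigma_0^{-2},\qquad\tau_0/n^2\le\sigma_0^{-2},\qquad g_0/n\le\sigma_0^{-2}.$$

Hence $|\Delta W|=o(\sqrt{\tau_0})$, and $n-i$ and $n-j$ are at least $n/g\to\infty$.

For a step in list 1, with $a=n-i$, (3) gives

$$V=\frac a{a-1}\Big(1+\frac Wn\Big)\Big(\Delta\tau-\frac{nW}{a(a-1)}\Big).$$

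The terms $n/(a(a-1))$ telescope to at most $\rho^2g_0$, and similarly for list 2. Fix $R$. Until $|W|$ first exceeds $R\sqrt{\tau_0}$, the partial sums of $V$ are therefore $\tau+o(\tau_0)$. By Kolmogorov's inequality, $|W|$ exceeds that level with probability at most $(\rho^4+o(1))/R^2$.

Up to the same time, $S_k-\sum V$ is a martingale with variance $o(\tau_0^2)$. Since $R$ is arbitrary, $\max_k|S_k-\tau|/\tau_0\to0$ in probability. At close pairs $\tau\ge\rho^{-4}\tau_0$, so Brownian scaling and continuity finish the proof. ♦

**Lemma 0.4.** *Fix $\beta,\delta\in(0,1]$. Along any sequence with $4/n\le\alpha\to0$, $y>0$ and $\alpha y\to0$, eventually*
$$\mathcal P\big(|X|\ge y\text{ at some admissible pair with }4\alpha\sigma^2\le\beta\big)\le C\delta^{-2}e^{-2\alpha y^2/(\beta+\delta)},$$
*where $C$ is absolute.*

*Proof.* By symmetry, at the cost of a factor $8$, assume $s\le1/2$ and $t\le t_0$. Divide this region into $M^2$ equal rectangles, with $M=\lceil20/\delta\rceil$. In

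$$4\alpha\sigma^2=4s(1-s)\cdot\frac{t(1-t)}{t_0(1-t_0)},\tag{8}$$

each factor is at most $1$ and varies by at most $2/M$ on a rectangle. So if a rectangle contains a pair with $4\alpha\sigma^2\le\beta$, its largest lattice point $(i_1,j_1)$ has $\sigma^2\le V:=(\beta+4/M)/(4\alpha)$. On that rectangle $|X|\le(1+1/M)^2|W|/g(i_1,j_1)$.

A hypergeometric variable is a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982), and its variance is $\sigma^2n/(n-1)$. Hence $Ee^{\mu X(i_1,j_1)}\le e^{(1+o(1))\mu^2V/2}$ when $\mu\to0$.

Put $y'=y/(1+1/M)^2$ and $\mu=\pm y'/V$, and apply (4) to $\exp(\mu W/(2g(i_1,j_1)))$. Each rectangle contributes at most $32e^{-(1-o(1))y'^2/(2V)}$. The lemma follows because $(1+1/M)^4(\beta+4/M)<\beta+\delta$. ♦

**Lemma 0.5.** *For $\lambda>0$ and $\theta\ge0$ let*
$$c(T)=2\lambda\big(\cosh T+\cosh((\theta-|T|)_+)\big),\qquad c_0=\min c=4\lambda\cosh(\theta/2).$$
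*Then $\mathcal P(U(T)\ge c(T)\text{ for some }T)\le2e^{-c_0^2/2}$. When $\theta=0$, the factor $2$ can be replaced by $\sqrt2$.*

*Proof.* We use the tangent bound for concave boundaries (Strassen, 1967; Lerche, 1986). The event says that a Brownian motion reaches $\psi(\tau)=\sqrt\tau\,c(\frac12\ln\tau)$. This function is concave, because $c''\le c$ and the only possible corner of $c$, at $0$, lowers the slope. Also $\psi(0)=\lambda>0$.

An inscribed polygon lies below $\psi$ and below the extension of each of its own sides. So a first passage of the polygon on a given side is a first passage of the line through that side. The first passage density for a line $\ell(\tau)$ is $\ell(0)\tau^{-3/2}\phi(\ell(\tau)/\sqrt\tau)$. Refining the polygon bounds the probability by

$$\int_0^\infty(\psi-\tau\psi')\tau^{-3/2}\phi(\psi/\sqrt\tau)\,d\tau=\int_{-\infty}^\infty(c-c')\phi(c)\,dT=2\int_0^\infty c\,\phi(c)\,dT.$$

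Define $z$ by $z^2=c^2-c_0^2$, with the sign of $T-\theta/2$, and let $z_0=c_0\sinh(\theta/2)$. On $[0,\theta]$ we have $c=c_0\cosh(T-\theta/2)$, so $c\,dT=dz$. On $[\theta/2,\infty)$ we have $c'\ge0$ and $c''\ge c/2$, so $c'^2\ge z^2/2$ and $c\,dT\le\sqrt2\,dz$. The bound is therefore at most

$$2e^{-c_0^2/2}\big(1-2\bar\Phi(z_0)+\sqrt2\,\bar\Phi(z_0)\big),$$

which gives both claims. ♦

We can now show that no rule does asymptotically better than the examples.

*Proof of Theorem 0.1(iii).* Put $x=2\alpha\gamma^2$ and $c_0=\sqrt{2x}$. Let $A=2$ for the first claim and $A=\sqrt2$ for the second. It suffices to bound the probability by $(A+o(1))e^{-x}$ along any sequence with $\alpha\to0$. Passing to a subsequence, we assume that the sign is fixed and that $x$, $\alpha\gamma$ and $t_0$ have limits in $[0,\infty]$.

Our reference pairs are $(n/2,nt_*)$ with $t_*\in\{t_0,1-t_0\}$. Both have $\sigma_0^2=1/(4\alpha)\to\infty$. By (8), an admissible pair with $4\alpha\sigma^2>\beta$ is $\rho(\beta)$-close to one of them, where $\rho(\beta)\to1$ as $\beta\to1$.

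*Case 1: $x$ has a finite limit.* If the limit is $0$ there is nothing to prove, so assume it is positive. Write the log-odds of $s$ and $t$ as $T+D$ and $T-D$. Put $\lambda=\gamma/\sqrt n$, and define $\theta\ge0$ by $\alpha=(4/n)\cosh^2(\theta/2)$. Admissibility means $|T|+|D|\ge\theta$, and so

$$\gamma/\sigma=2\lambda(\cosh T+\cosh D)\ge c(T).$$

The minimum of $c$ is $\sqrt{2x}$, and $\theta=0$ when $\alpha=4/n$.

Fix $\beta,\delta\in(0,1)$. Since $\alpha\gamma\to0$, Lemma 0.4 shows that pairs with $4\alpha\sigma^2\le\beta$ contribute at most $C\beta^{-2}e^{-x/(2\beta)}$. At the remaining pairs, Lemma 0.3 shows that $\pm X>\gamma$ forces $\pm U(T)\ge(1-\delta)c(T)$, outside an event of probability $o(1)$. By Lemma 0.5 this has probability at most $Ae^{-(1-\delta)^2x}$. Now let $\beta,\delta\to0$.

*Case 2: $\alpha\gamma\ge\eta>0$.* We show that the probability that $|X|>\gamma$ at *any* admissible pair is $o(e^{-x})$. We may assume $\alpha\gamma\le1$ and, by symmetry, $1\le j\le nt_0\le2/\alpha$.

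For each $j$ take a grid of $O(j)$ values of $i$, with gaps at most $n/j$. Since $K$ is monotone in $i$, a deviation above $\gamma$ gives one above $\gamma-1$ on the grid.

Write $p_n$ as the probability that independent $\mathrm{Bin}(i,t)$ and $\mathrm{Bin}(n-i,t)$ variables equal $k$ and $j-k$, divided by $\mathcal P(\mathrm{Bin}(n,t)=j)$. The numerator is at most $e^{-I}$. The denominator is the modal probability of a variable with variance at most $j$, so Chebyshev's inequality gives $p_n\le7\sqrt j\,e^{-I}$. There are $O(\alpha^{-3})$ states on the grid. By (7), those with $|X|>\gamma-1$ have total probability

$$O(\alpha^{-7/2})\exp\big(-2\alpha(\gamma-1)^2-\alpha^3(\gamma-1)^4/18\big).$$

This is $o(e^{-x})$, because $2\alpha(\gamma-1)^2\ge x-4$ and $\alpha^3(\gamma-1)^4\ge(1-o(1))\eta^4/\alpha$.

*Case 3: $x\to\infty$ and $\alpha\gamma\to0$.* Apply Lemma 0.4 with $y=\gamma$ and $\beta+\delta<1$, and again with $y=(1+\delta)\gamma$ and $\beta=1$. Let $\beta\to1$ and $\delta\to0$ slowly. Apart from probability $o(e^{-x})$, only admissible states with

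$$4\alpha\sigma^2=1-o(1),\qquad\gamma<\pm X\le(1+o(1))\gamma$$

matter. All estimates below are uniform over these states.

At each state, name the coordinates so that $|t-\frac12|\ge|s-\frac12|$. The states then fall into two families, $t\le t_0$ and $t\ge1-t_0$. Each family is $(1+o(1))$-close to its reference pair. We fix one family and show that it contributes at most $(A/2+o(1))e^{-x}$.

We will group its states by the capture–recapture estimate $ij/K$ of the population size. Write

$$\frac{ij}K=n\mp\frac{n\xi}{\sqrt{\tau_0}},\qquad\xi=\frac{|X|\sqrt{\tau_0}}K=(1+o(1))c_0.$$

Put $u=2\tilde s-1$, $v=|2t-1|$ and $v_0=1-2t_0$. Define the *level* $z\ge0$ of a state by

$$1+\frac{z^2}{c_0^2}=\frac{X^2}{\gamma^2}\cdot\frac{1-v_0^2}{1-v^2}\cdot\frac1{1-u^2}.\tag{9}$$

All levels are $o(c_0)$, and (6) says that $I\ge x+z^2/2$. We claim that, uniformly in $z>0$,

$$\text{the values of }\xi\text{ at levels at most }z\text{ lie in an interval of length }(A+o(1))z.\tag{10}$$

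To prove this, put $r=z/c_0$. We may assume $r=o(1)$. Each factor in (9) is at least $1$, so at the states in question

$$\Big(\frac{X^2}{\gamma^2}-1\Big)+\frac{v^2-v_0^2}{1-v^2}+u^2\le r^2.$$

In particular $|X|/\gamma=1+O(r^2)$ and $u^2+v^2-v_0^2\le r^2$.

Let $\omega=-1$ for the family $t\le t_0$ and $\omega=1$ for the other. Then

$$\ln\frac t{t_*}=\omega(v-v_0)+o(r),\qquad\ln\frac{1-t}{1-t_*}=O(r).$$

If $v_0\to0$, this follows by linearization. If $v_0$ has a positive limit, both logarithms and $v-v_0$ are $O(r^2)$.

Next, $K=nt(\tilde s+w)$ with $w=(2-t)X/(3nt(1-t))$. Let $w_*$ be the value of $w$ at $t=t_*$ and $X=\pm\gamma$. Then $w_*\to0$ and $w=w_*(1+O(r))=w_*+o(r)$. It follows that

$$\xi=\xi_*-c_0\big(u+\omega(v-v_0)+o(r)\big),$$

where $\xi_*$ does not depend on the state. So it remains to bound the range of $v+\omega u$.

If $r\le v_0$, then $0\le v-v_0\le(r^2-u^2)/(2v_0)\le r-|u|$. Hence $v+\omega u\in[v_0-r,v_0+r]$.

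If $r>v_0$, then $v\le\sqrt2r$. Also $|2s-1|\le v$ and $u=2s-1+o(v)$. Hence

$$-o(r)\le v+\omega u\le\sqrt{2(r^2+v_0^2)}.$$

The right side is at most $2r$, and it equals $\sqrt2r$ when $\alpha=4/n$, since then $v_0=0$. This proves (10).

Now fix $h>0$ and divide the $\xi$-axis into intervals of length $h$. This divides the family into groups. For a nonempty group whose interval has midpoint $\xi_1$, let $N$ be the integer nearest to $n\mp n\xi_1/\sqrt{\tau_0}$. Run the same rule in a population of size $N$, stopping it wherever it is undefined or cannot move. This is the change of measure method of sequential analysis (Siegmund, 1985), applied to the recapture likelihood (Darroch, 1958).

By (3), the probability of a path ending at $(i,j,K)$ depends on $N$ only through the factor $(N)_{i+j-K}/((N)_i(N)_j)$, where $(N)_k$ is the falling factorial. The ratio of its probabilities in the two populations is therefore $p_n(i,j,K)/p_N(i,j,K)$, whatever the rule.

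Since $\gamma/\sigma^2\to0$, we have $|N-n|=o(\min(n-i,n-j))$ on the group. So in the new population $\sigma$ changes by a factor $1+o(1)$, and the pairs remain $(1+o(1))$-close to the reference. Moreover

$$\Big|K-\frac{ij}N\Big|=\frac KN\Big|N-\frac{ij}K\Big|\le\Big(\frac h2+o(1)\Big)\sigma.$$

If $z_1$ is the least level in the group, (5) gives

$$p_n/p_N\le\exp\big(-x-z_1^2/2+h^2/8+o(1)\big).$$

In population $N$, the values of $T$ on the group lie in an interval of length $o(1)$. By Lemma 0.3 and the continuity of $U$, the rule stops in the group with probability at most

$$\mathcal P(|U(0)|\le h/2)+o(1)\le h/\sqrt{2\pi}+o(1).$$

This holds along every sequence of groups, and hence uniformly over groups.

By (10), at most $(A+o(1))z/h+2$ groups have $z_1\le z$. Therefore

$$\sum_{\text{groups}}e^{-z_1^2/2}\le\int_0^\infty\Big(\frac{(A+o(1))z}h+2\Big)ze^{-z^2/2}dz=\frac{A+o(1)}h\sqrt{\frac\pi2}+2.$$

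Combining the last three displays, the family contributes at most

$$e^{h^2/8}\Big(\frac A2+\frac{2h}{\sqrt{2\pi}}+o(1)\Big)e^{-x}.$$

Adding the two families and letting $h\to0$ completes the proof. ♦

It remains to treat hindsight, for which we adapt the block method of (Pickands, 1969).

*Proof of the upper bound in Theorem 0.2.* By symmetry take the positive sign. Put $\alpha=4/n$ and consider a sequence with $x\to\infty$. We may assume $\gamma\le n/4$, so $n\to\infty$. Case 2 above covers subsequences on which $\gamma/n$ is bounded below. So assume $\kappa:=16\gamma/n\to0$. By Lemma 0.4 we need only consider pairs with $s,t=\frac12+o(1)$.

Fix $L>0$ and tile these pairs by squares of side $\ell=\lceil4L/\kappa^2\rceil$. Then $\ell\to\infty$ and $\ell/n\sim L/(8x)\to0$. The following estimates are uniform over the squares.

Take a square with smallest corner $(i_0,j_0)$, and put $Y=W/g(i_0,j_0)$ and $Y_0=X(i_0,j_0)$. Condition on $K(i_0,j_0)=k$, and write

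$$y_k=\kappa(\gamma-Y_0),\qquad u_1=\kappa^2(i-i_0)/4,\qquad u_2=\kappa^2(j-j_0)/4.$$

The inequality $X(i,j)>\gamma$ says that $Y>\gamma g/g(i_0,j_0)$, that is,

$$\kappa(Y-Y_0)-(1+o(1))\frac{u_1+u_2}2>y_k.\tag{11}$$

Let $Q_k$ be the conditional probability that this happens somewhere in the square.

By (3), each step of $Y$ lies in an interval of length $1+o(1)$. Apply (4) to $e^{\kappa(Y-Y_0)}$, and then apply Hoeffding's lemma to the $2\ell$ steps between the corners. This gives, for all $k$,

$$Q_k\le\min\big(1,\,16e^{5L-2y_k}\big).\tag{12}$$

Suppose now that $y_k$ stays bounded. Given the two revealed initial segments, the processes $\kappa(Y(i,j_0)-Y_0)$ and $\kappa(Y(i_0,j)-Y_0)$ are independent. Their steps have $q\to1/2$ in (3), so they converge to independent Brownian motions $B_1(u_1)$ and $B_2(u_2)$.

The remainder $Y(i,j)-Y(i,j_0)-Y(i_0,j)+Y_0$ is a martingale in each index. Its steps in $i$ have conditional variance $O(\ell/n)$. This is because the indicators $\zeta$ for $j$ and $j_0$ differ with probability $O(\ell/n)$, and their coefficients differ by $O(\ell/n)$. By (4), $\kappa$ times its maximum modulus has second moment $O(\kappa^2\ell^2/n)\to0$.

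Thus (11) gives $Q_k=\mathcal P(M_1+M_2>y_k)+o(1)$ for bounded $y_k$, where $M_a=\max_{u\le L}(B_a(u)-u/2)$.

Write $p(k)=p_n(i_0,j_0,k)$, and let $k_*$ be the integer nearest to $i_0j_0/n+\gamma$. The ratio

$$\frac{p(k+1)}{p(k)}=\frac{(i_0-k)(j_0-k)}{(k+1)(n-i_0-j_0+k+1)}$$

decreases in $k$ and equals $e^{-(1+o(1))\kappa}$ at $k_*$. Hence $p(k)\le p(k_*)e^{(1+o(1))y_k+o(1)}$ for all $k$. The $y_k$ have spacing $\kappa\to0$, so (12) and dominated convergence give

$$\sum_kp(k)Q_k\le(1+o(1))\frac{p(k_*)}\kappa\int_{-\infty}^\infty e^y\,\mathcal P(M_1+M_2>y)\,dy=(1+o(1))\frac{p(k_*)}\kappa H_L^2,$$

where $H_L=Ee^{M_1}$.

Since $\kappa\sigma\sim\sqrt{2x}$, (5) and (6) show that

$$\frac{p(k_*)}\kappa\le\frac{1+o(1)}{2\sqrt{\pi x}}\exp\Big(-x-(1-o(1))x\big[(2s_0-1)^2+(2t_0'-1)^2\big]\Big),$$

where $(s_0,t_0')=(i_0/n,j_0/n)$. In the coordinates $(2s-1,2t-1)$ the corners form a grid of mesh $2\ell/n\sim L/(4x)=o(x^{-1/2})$. Summing over the squares bounds the probability by

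$$(1+o(1))\frac{H_L^2}{2\sqrt{\pi x}}\Big(\frac{4x}L\Big)^2\frac\pi x\,e^{-x}=(8+o(1))\Big(\frac{H_L}L\Big)^2\sqrt{\pi x}\,e^{-x}.$$

Finally $H_L/L\to1/2$ as $L\to\infty$, which is the statement that Pickands' constant for Brownian motion equals $1$ (Piterbarg, 1996). This gives the factor $2\sqrt{\pi x}$. ♦
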